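\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The power cost of the weighted bootstrap in goodness-of-fit testing: Dominance, deficiency and a remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goodness-of-fit test with estimated parameters can be calibrated by a {\em parametric bootstrap} or, much faster, by a {\em weighted (multiplier) bootstrap}. Kojadinovic and Yan asked from which sample size on the two have the same power, and examined the question by simulation. We answer it theoretically, in any dimension and for general multipliers. First, the parametric bootstrap asymptotically dominates: uniformly over data sets whose fitted parameter lies in a compact set, its $p$-value exceeds the multiplier $p$-value by at most $o(1)$. The converse holds for bounded scores but fails for the normal and other common families, for which the worst-case loss of power does not vanish. Second, against regular local alternatives, the powers of the Cram\'er--von Mises tests differ by an explicit term of order $n^{-1/2}$, although both levels are accurate to nearly $n^{-1}$. This term does not depend on the law of the multipliers and changes sign with the alternative, so either test may need of the order of $\sqrt n$ more observations than the other. Finally, attaching the multipliers to a single sample from the fitted model reproduces the power of the parametric bootstrap to nearly $n^{-1}$, uniformly over alternatives and without refitting.
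\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,\dots,X_n$ in $\Rset^d$, with empirical measure $\Pn$ and empirical cumulative distribution function (c.d.f.) $F_n$. The hypothesis to be tested is that their law belongs to a family $\{P_\theta:\theta\in\OO\}$, with $\OO\subset\Rset^p$ open. Write $F_\theta$ for the c.d.f.\ of $P_\theta$, $\theta_n$ for the maximum likelihood estimator, and $\Fb_n=\sqrt n(F_n-F_{\theta_n})$. We study the Cram\'er--von Mises and Kolmogorov--Smirnov statistics
$$
S_n=\int \Fb_n^2\,\dd F_{\theta_n},\qquad S_n^*=\int\Fb_n^2\,\dd F_n,\qquad T_n=\sup_x|\Fb_n(x)|.
$$

Their null distributions generally depend on $\theta$. The {\em parametric bootstrap} (PB) estimates them by drawing $N$ samples from $P_{\theta_n}$ and fitting the model to each \citep{StuGonPre93,GenRem08}. Building on \citet{Bur00}, \citet{KojYan12} proposed a {\em multiplier procedure} (MP) that needs neither step. It evaluates the statistic on $N$ copies of
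\begin{equation}
\label{mult}
\Fb_n''(x)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\bar Z)\{\1(X_i\le x)-\dot F_{\theta_n}(x)^\top\hat I^{-1}\dot\ell_{\theta_n}(X_i)\},
\end{equation}
where the $Z_i$ are i.i.d.\ multipliers, $\ell_\theta$ is the log-density, dots denote derivatives in $\theta$, and $\hat I$ estimates the Fisher information. Hours of computing can be reduced to minutes in this way. The question that motivated their simulations is how large $n$ must be for this gain to cost no power.

Existing theory does not separate the two procedures. Resampling under the null hypothesis has long been recommended for the sake of power \citep{HalWil91}. However, as \citet{DerGalSchvan25} show in great generality, valid schemes have the same limiting power under contiguous alternatives, and are all consistent. To see a difference, one must either consider all alternatives at once or go to the next order. We do both, with the following conclusions.
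\begin{enumerate}[(a)]
\item PB is asymptotically at least as powerful as MP, uniformly over alternatives (Proposition~\ref{dom}).
\item For the normal and other families with an unbounded score, the dominance is strict: no sample size makes the procedures interchangeable (Proposition~\ref{strict}).
\item Against regular local alternatives, the powers differ by $\gamma(h)/\sqrt n$, where $\gamma$ is an explicit odd function of the direction $h$. The {\em deficiency} \citep{HodLeh70}, that is, the difference between the required sample sizes, is of order $\sqrt n$ and takes both signs (Proposition~\ref{gap}).
\item A modification that costs one simulated sample and no refitting removes both effects (Proposition~\ref{remedy}).
\end{enumerate}
Statement (a) concerns $S_n$ and $T_n$. The others are proved for Cram\'er--von Mises statistics only, which are those whose powers \citet{KojYan12} reported.

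The proof of (a) combines the inequality of \citet{And55} with the fact that variance can be lost, but not gained, in a weak limit. The latter fact was used for bootstrap standard errors by \citet{HahLia21}. Statement (c) is an infinite-dimensional relative of the absence of dominance among the score, Wald and likelihood ratio tests \citep{Pee71}. Level and power discrepancies of bootstrap tests were studied, mainly for asymptotically pivotal statistics, by \citet{DavMac99,DavMac06}. Our statistics are in general not pivotal. We bound their characteristic functions by the symmetrization method of \citet{Got79}; see also \citet{BenGot99}.

Section~\ref{main} contains the results and the modified procedure. Section~\ref{illus} gives examples and relates them to the published simulations. The proofs are in the appendices.

\section{The weighted versus the parametric bootstrap}
\label{main}

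Let $p^{\PB}$ and $p^{\MP}$ be the conditional probabilities, given the data, that a replicate is at least as large as the observed statistic. Fix $\alpha\in(0,1)$. A test based on $N$ replicates, with $\alpha(N+1)$ an integer, rejects with conditional probability $r(p^\PB)$ or $r(p^\MP)$, where
$$
r(p)=\Pr\{\mathrm{Binomial}(N,p)<\alpha(N+1)\}.
$$
We also allow $N=\infty$, with $r(p)=\1(p\le\alpha)$. The powers are $\pi_n^\PB=E\,r(p^\PB)$ and $\pi_n^\MP=E\,r(p^\MP)$.

The matrix $\hat I$ is either the Fisher information $I_{\theta_n}$ or, as in the experiments of \citet{KojYan12}, the sample covariance matrix of the $\dot\ell_{\theta_n}(X_i)$. When $\theta$ is fixed, we drop it from the notation and write $P$, $F$, $\dot\ell$, $I$. Bounds involving $\eta$ hold for every $\eta>0$.

\subsection{Theoretical results}

We work under the following conditions.
\begin{enumerate}[({A}1)]
\item $P_\theta$ has a density $f_\theta$ that is positive on a fixed product $\XX$ of open intervals and zero elsewhere. The $\theta$-derivatives of $\ell_\theta(x)$ of orders one to four are continuous in $(\theta,x)$, and $I_\theta$ is nonsingular.
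\item Each $\theta$ has a neighborhood $U$ on which these derivatives are bounded by a function $M(x)\ge1$ with $\int M^k\sup_{\theta'\in U}f_{\theta'}\,\dd x<\infty$ for all $k$.
\item Under $P_\theta$ and its perturbations considered below, for each $\delta>0$, $\theta_n$ is a root of the likelihood equation within $\delta$ of $\theta$ with probability $1-O(n^{-1})$. This holds uniformly for $\theta$ in compact sets and for $h$ bounded by a given constant in~(\ref{alt}). In Proposition~\ref{strict}, probability $1-o(1)$ suffices.
\item The multipliers have mean 0, variance 1 and moments of all orders.
\end{enumerate}

The first result makes no assumption on how the data were generated. Given a compact set $\KK\subset\OO$, call a data set in $\XX^n$ {\em regular} if $\theta_n\in\KK$, $\Pn\dot\ell_{\theta_n}=0$ and $\hat I$ is invertible.

\begin{prop}
\label{dom}
Assume (A1)--(A4), and let the statistic be $S_n$ or $T_n$. There are constants $\omega_n\to0$ such that, for every regular data set,
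$$
p^\MP\ge p^\PB-\omega_n.
$$
If $\dot\ell_\theta(x)$ is bounded on $\KK\times\XX$, then moreover $p^\MP-p^\PB\to0$, uniformly over the regular data sets for which $\|\hat I^{-1}\|$ does not exceed a given constant.
\end{prop}

Since $r$ is decreasing and $|r'|\le N$, it follows that, for finite $N$ and {\em every} law of the data,
$$
\pi_n^\MP\le\pi_n^\PB+N\omega_n+\Pr(\text{the data are not regular}).
$$
For a univariate location-scale family, the $p$-values are invariant and the restriction $\theta_n\in\KK$ can be dropped. The next result shows that the reverse inequality can fail.

\begin{prop}
\label{strict}
Assume (A1)--(A4), let $N$ be finite, and let the statistic be $S_n$. Let the data be i.i.d.\ from $(1-\rho_n)P+\rho_nQ_n$, with $Q_n$ a law on $\XX$.
\begin{enumerate}[(i)]
\item Let $\rho_n=o(n^{-1/2})$, and let $Y_1,Y_2,\dots$ be the observations drawn from $Q_n$, in decreasing order of $|\dot\ell|$. Suppose that $\sum_i\sup_{\theta'\in U}|\ddot\ell_{\theta'}(Y_i)|=o_P(n)$, and that the sequence $(\dot\ell(Y_i)/\sqrt n)_i$, completed by zeros, converges in law in the space of summable sequences to $(v_i)_i$, with $\Pr(v_1\ne0)>0$. Then $\pi_n^\PB-\pi_n^\MP$ has a strictly positive limit.
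\item Suppose that the model is a full exponential family, the multipliers are normal, $\rho_n=n^{-1/2}$, and $Q_n=Q$ with $Q|\dot\ell|<\infty$. Then, for some $b>0$,
$$
\pi_n^\PB-\pi_n^\MP\ge b\sqrt n\,Q(\sqrt n\le|\dot\ell|\le2\sqrt n)-O(n^{-1/2+\eta}).
$$
\end{enumerate}
\end{prop}

Suppose that the score is unbounded and that $\sup_U|\ddot\ell_{\theta'}|=o(|\dot\ell|^2)$ as $|\dot\ell|\to\infty$. This is so for the normal, logistic, gamma and Weibull families. Take $\rho_n=1/n$ and let $Q_n$ be the point mass at some $y_n$ with $|\dot\ell(y_n)|=\sqrt n$. Applying (i) along subsequences shows that the worst-case loss of power of MP stays bounded away from zero.

We now turn to the alternatives
\begin{equation}
\label{alt}
\dd P_{n,h}=(1+h/\sqrt n)\,\dd P,\qquad h\text{ bounded},\quad Ph=0.
\end{equation}
Let $\Pi$ be the projection of $L_2(P)$ onto the orthogonal complement of the constants and the components of $\dot\ell$. Consider the singular value decomposition
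$$
g_x(y)=\Pi\1(\cdot\le x)(y)=\1(y\le x)-F(x)-\dot F(x)^\top I^{-1}\dot\ell(y)=\sum_{j\ge1}\sqrt{\lambda_j}\,e_j(x)\phi_j(y).
$$
The indicators span a dense subspace of $L_2(P)$. Hence there are infinitely many $\lambda_1\ge\lambda_2\ge\dots>0$, and $(\phi_j)$ is an orthonormal basis of the range of $\Pi$. With $h_j=P(h\phi_j)$ and independent standard normal $\xi_j$, both $S_n$ and $S_n^*$ converge under~(\ref{alt}) to
$$
S(h)=\sum_j\lambda_j(\xi_j+h_j)^2.
$$
Let $K_h$ and $k_h$ be the c.d.f.\ and the density of $S(h)$. Let $k_{h,j}$ be the density of $S(h)+\lambda_j\chi^2_2$, with an independent chi-square variable. These densities are smooth, bounded, and positive on $(0,\infty)$. Define
$$
\kappa_t=\sum_jk_{0,j}(t)\lambda_j\phi_j^2\quad\text{for }S_n,\qquad
\kappa_t=\sum_jk_{0,j}(t)\lambda_j(\phi_j^2+e_j^2)\quad\text{for }S_n^*,
$$
and $\Gamma_h(t)=\sum_jk_{h,j}(t)\,h_j\,P(\kappa_t\phi_j)$. With $c=K_0^{-1}(1-\alpha)$, put
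$$
\gamma(h)=\frac{\Gamma_h(c)}{k_0(c)}\quad\text{if }N=\infty,\qquad
\gamma(h)=-\int_0^\infty r'\{1-K_0(t)\}\,\Gamma_h(t)\,\dd t\quad\text{if }N<\infty.
$$
The second expression tends to the first as $N\to\infty$, because $-r'$ is a beta density concentrating at $\alpha$. Notice that $\gamma(-h)=-\gamma(h)$, and that $\gamma$ depends neither on the multipliers nor on the choice of $\hat I$.

\begin{prop}
\label{gap}
Assume (A1)--(A4), let $N\le\infty$, and let the statistic be $S_n$ or $S_n^*$.
\begin{enumerate}[(i)]
\item Under $P$, both tests reject with probability $\alpha+O(n^{-1+\eta})$. Under $P_{n,h}$, uniformly for $h$ bounded by a given constant,
$$
\pi_n^\PB-\pi_n^\MP=\frac{\gamma(h)}{\sqrt n}+O(n^{-1+\eta}).
$$
\item Let $\Pi h\neq0$, and let $\pi(s)$ be the common limiting power under $P_{n,sh}$. Let $n^\PB$ and $n^\MP$ be the smallest sample sizes $n\ge1/\delta$ at which the tests reach power $\pi(1)$ against $(1+\delta h)\dd P$. As $\delta\downarrow0$, $n^\PB\sim\delta^{-2}$ and
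$$
n^\MP-n^\PB=\frac{2\gamma(h)}{\pi'(1)}\sqrt{n^\PB}+O(\delta^{-\eta}).
$$
\item Let $N=\infty$. If $\Pi\kappa_c=0$, then $\gamma\equiv0$. Otherwise, every value in $(\alpha,1)$ is the limiting power at some $h$ with $\gamma(h)>0>\gamma(-h)$. The second case occurs for every $\alpha$ if the score is unbounded. It also occurs for every $\alpha$ in the $d$-variate $t$ family with fixed degrees of freedom $\nu\notin\{1,2,3,4\}$, provided $d\ge2$ in the case of $S_n^*$.
\end{enumerate}
\end{prop}

The reason is that the critical value of MP exceeds that of PB by $\Pn\Pi\kappa_c/k_0(c)$, up to smaller terms. Thus MP adds to PB, with weight $n^{-1/2}$, a one-sided score test in a direction dictated by the model. This hardly affects the level, but it tilts the power function.

\subsection{A modified goodness-of-fit procedure}

Both effects arise because the observations that enter the statistic also carry the multipliers. This suggests the following procedure.
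\begin{enumerate}
\item Compute $\theta_n$ and the statistic from the data.
\item Draw {\em one} sample $\tilde X_1,\dots,\tilde X_n$ from $P_{\theta_n}$.
\item Generate the $N$ replicates from~(\ref{mult}), with the $\tilde X_i$ in place of the $X_i$ throughout, but with $\theta_n$ unchanged.
\item Compare the statistic with these replicates as usual.
\end{enumerate}
The model is fitted once and sampled once. Simulating a linearized process under the fitted model is a known way of avoiding refits \citep[see e.g.][]{Alg22}. The point here is that one sample, shared by all the replicates, is enough for second-order equivalence.

\begin{prop}
\label{remedy}
Assume (A1)--(A4), and let the statistic be $S_n$ or $S_n^*$.
\begin{enumerate}[(i)]
\item For fixed finite $N$, the conditional rejection probabilities of the modified procedure and of PB differ by $O(n^{-1+\eta})$, uniformly over all data sets with $\theta_n\in\KK$.
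\item For $N\le\infty$, their powers under $P_{n,h}$ differ by $O(n^{-1+\eta})$, and the sample sizes defined as in Proposition~\ref{gap}(ii) differ by $O(\delta^{-\eta})$.
\end{enumerate}
\end{prop}

\subsection{About the assumptions}

Conditions (A1) and (A2) are checked by differentiation for the multivariate normal, multivariate $t$, logistic, gamma and Weibull families. For the $t$ family with fixed $\nu$, the score is bounded and $M$ can be taken constant.

Under (A1) and (A2), a Taylor expansion produces a root of the likelihood equation near $\theta$ with the probability required in (A3). That condition therefore only asks that this root be the one selected. It is automatic when the root is unique, as it is for the families just listed (for the $t$ with $\nu>1$, see \citealp{KenTyl91}).

No Cram\'er condition is imposed on the multipliers, so two-point laws are allowed. The proof of Proposition~\ref{dom} uses only that the orthants form a Vapnik--Chervonenkis (VC) class of convex sets and that a bounded statistic forces weak convergence of $\Pn$. It applies equally to suprema over rectangles or half-spaces.

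\section{Illustration}
\label{illus}

Consider first a test of univariate normality. An observation lying $z$ standard deviations from the mean adds about $z^4/(2n)$ to the sample second moment of the standardized scale score. One outlier at distance of order $n^{1/4}$ therefore changes the multiplier distribution at first order. For $n=1262$, the size of the financial data set in \citet{KojYan12}, $z=7$ adds about $0.9$ to a quantity whose null value is~1.

The contaminating law need not depend on $n$. With Cauchy contamination in proportion $\rho_n=n^{-3/4}$, the $Y_i^2/\sqrt n$ converge to the jumps of a stable subordinator of index $1/2$. Proposition~\ref{strict}(i) applies, and the limiting powers differ. With $t_\nu$ contamination, $2<\nu<4$, part (ii) shows that MP loses at least a multiple of $n^{(2-\nu)/4}$.

The sign of $\gamma$ can be read off in the simplest case, that of testing uniformity on $(0,1)$ with no parameter. There $\lambda_j=(j\pi)^{-2}$, $\phi_j(y)=\sqrt2\cos j\pi y$ and $e_j(y)=\sqrt2\sin j\pi y$. For $S_n$, $N=\infty$ and $h=s\phi_2$,
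$$
\gamma(h)=\frac{s\,k_{h,2}(c)\,k_{0,1}(c)}{\sqrt2\,\pi^2\,k_0(c)}.
$$
So PB wins when mass moves to the tails, and MP wins when it moves to the center. For $S_n^*$, the function $\kappa_t$ is constant and $\gamma\equiv0$, so both cases of Proposition~\ref{gap}(iii) occur.

We have run no new simulations, but a reversal of this kind is visible in Table~1 of \citet{KojYan12}. For $S_n$ and $n=500$, normality is rejected for logistic data in 63.5\% of the samples by MP and in 67.6\% by PB. The logistic model is rejected for normal data in 47.5\% of the samples by MP and in only 40.6\% by PB.

\appendix

\section{Proofs of the propositions}

Write $\eps=n^{-1/2}$, and let $\Gn=\sqrt n(\Pn-P)$, also when the data come from $P_{n,h}$. We regard $g(y):x\mapsto g_x(y)$ as an element of $H=L_2(P)$, with norm $\|\cdot\|$, and write $\partial_z$ for the derivative in the direction $z\in H$. Let $W$ be an isonormal Gaussian process on $L_2(P)$ and $G(x)=Wg_x$. This process has covariance kernel $C(x,x')=P(g_xg_{x'})$ and covariance operator $\Sigma$, and it is independent of $W\dot\ell$. With $a=P(hg)$ and $\xi_j=W\phi_j$, we have $S(h)=\|G+a\|^2$. The components of $\dot F$ are linearly independent in $H$, since $b^\top\dot F=0$ implies $b^\top\dot\ell=0$. The letter $L$ denotes constants.

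A quantity is {\em negligible} if it is $O(n^{-A})$ for all $A$. We write $Y_n\prec b_n$, or $Y_n=\Op(b_n)$, if $\Pr(|Y_n|>n^\eta b_n)$ is negligible for all $\eta>0$. The likelihood ratio of a sample from $P_{n,h}$ to one from $P$ has bounded moments of all orders, so such bounds carry over from $P$ to $P_{n,h}$. In the lemmas, (A3) lets us replace $\theta_n$ by the root near $\theta$, at a cost $O(n^{-1})$ in probability. All bounds in the lemmas are uniform for $\theta$ in compact sets, on which each $\lambda_j$ is bounded below.

We use two standard facts. Call a kernel {\em canonical} if it integrates to zero under $P$ in each argument. For a canonical $v$ and any set $\mathcal I$ of tuples of distinct indices, repeated use of Burkholder's inequality gives, for $k\ge2$,
\begin{equation}
\label{burk}
\Big\|\sum_{\mathcal I}v(X_{i_1},\dots,X_{i_q})\Big\|_{L_k}\le L\,|\mathcal I|^{1/2}\|v\|_{L_k}.
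\end{equation}
Consequently $\int v\,\dd\Gn^{\otimes q}$ has bounded moments whenever $|v|$ is bounded by a multiple of a power of $\prod_iM(y_i)$. Second, $\sup|\Gn f|\prec1$ over any class with polynomial uniform covering numbers and an envelope having all moments \citep[Theorem~2.14.1]{vanWel96}.

\begin{lem}
\label{stat}
Each of $S_n$ and $S_n^*$ equals $R_n+\Op(n^{-1})$, where
\begin{equation}
\label{Rn}
R_n=\|\Gn g\|^2+\eps V_n,\qquad V_n=\Gn v_1+\eps^3\sum_{i,j,l\ \mathrm{distinct}}v_3(X_i,X_j,X_l),
\end{equation}
for canonical kernels $v_1$, $v_3$ that have all moments and depend neither on $n$ nor on $h$.
\end{lem}

\begin{proof}
Expanding the likelihood equation, and then $F_{\theta_n}$, gives
$\Fb_n(x)=\Gn g_x+\eps q_x+\Op(\eps^2)$
uniformly in $x$. Here $q_x$ is a quadratic form in $(\Gn\dot\ell,\Gn\ddot\ell)$ with bounded coefficients. Also, $f_{\theta_n}=f(1+\eps\dot\ell^\top I^{-1}\Gn\dot\ell)+\Op(\eps^2)$ in $L_1$. Hence
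$$
S_n=\|\Gn g\|^2+\eps\Big\{2\int q_x\Gn g_x\,\dd P(x)+\int(\Gn g_x)^2\,\dot\ell(x)^\top I^{-1}\Gn\dot\ell\,\dd P(x)\Big\}+\Op(\eps^2).
$$
For $S_n^*$, the second integral is replaced by $\int(\Gn g_x)^2\dd\Gn(x)$, and the extra remainder $2\eps^2\int q_x\Gn g_x\,\dd\Gn(x)$ is $\Op(\eps^2)$ by~(\ref{burk}). In both cases the term in braces is $\int v_3\,\dd\Gn^{\otimes3}$ for a symmetric canonical $v_3$. By~(\ref{burk}), its diagonal terms add up to $\Gn v_1+\Op(\eps)$, with $v_1(y)=3\int v_3(x,x,y)\dd P(x)$.
\end{proof}

\begin{lem}
\label{edge}
(i) Let $R_n$ have the form~(\ref{Rn}). Under $P_{n,h}$,
$$
\sup_t|\Pr(R_n\le t)-K_h(t)-\eps B_h(t)|=O(n^{-1+\eta}),
$$
where $B_{-h}=-B_h$, and $B_h(t)$ is bounded and Lipschitz in $(t,h)$ for bounded $h$. Adding to $v_1$ a function $v$ in the range of $\Pi$ adds $-\sum_jk_{h,j}(t)h_jP(v\phi_j)$ to $B_h(t)$.

(ii) Let $b_1,\dots,b_n$ be nonrandom vectors in a Hilbert space, with $\max_i\|b_i\|\prec1$. Suppose that, for each $j$, the $j$th eigenvalue of $\Sigma_n=n^{-1}\sum_ib_i\otimes b_i$ is eventually bounded away from zero, and that $\max_{m\le n}\sqrt m\,\|m^{-1}\sum_{i\le m}b_i\otimes b_i-\Sigma_n\|\prec1$. Then the c.d.f.s of $\|\eps\sum_iZ_ib_i\|^2$ and $\|N(0,\Sigma_n)\|^2$ differ by $O(n^{-1+\eta})$ uniformly.
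\end{lem}

\begin{proof}
{\em Low frequencies.} Let $e(z)=\exp(\ii u\|z\|^2)$. Replace the summands $\eps g(X_i)$ of $\Gn g$, one at a time, by Gaussian vectors with mean $\eps^2a$ and covariance $\eps^2\Sigma$. By Taylor's formula, the difference at each step is $\eps^3E\mathcal De+O(\eps^4)$, where
$$
\mathcal D=\int\big\{\tfrac12h(y)\partial^2_{g(y)}+\tfrac16\partial^3_{g(y)}\big\}\dd P(y)
$$
and $\mathcal De$ is evaluated at the sum of the other summands. A second round of replacements, applied to $\mathcal De$, gives
\begin{equation}
\label{low1}
Ee(\Gn g)=Ee(G+a)+\eps E\mathcal De(G+a)+O(\eps^2).
\end{equation}
Next, if $Pv=0$, then
$$
\int v(y)\{1+\eps h(y)\}e\{z+\eps g(y)\}\dd P(y)=\eps\int v(y)\{h(y)+\partial_{g(y)}\}e(z)\dd P(y)+O(\eps^2).
$$
Using this expansion, with its integral remainder, in each argument of $v_1$ and $v_3$, and then replacing the other summands as before, we obtain
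\begin{equation}
\label{low2}
E\{V_ne(\Gn g)\}=\sum_{q=1,3}E\int v_q(y_1,\dots,y_q)\prod_{i=1}^q\{h(y_i)+\partial_{g(y_i)}\}\,e(G+a)\,\dd P^{q}+O(\eps).
\end{equation}
The remainders are polynomially bounded in $u$, and that of~(\ref{low1}) contains a factor $|u|$. Since $EV_n^2=O(1)$,
\begin{equation}
\label{low}
Ee^{\ii uR_n}=Ee^{\ii uS(h)}+\eps\beta_h(u)+O\{\eps^2|u|(1+|u|)^L\},
\end{equation}
where $\beta_h(u)$ is $E\mathcal De(G+a)$ plus $\ii u$ times the main term of~(\ref{low2}). As $e$ is even and $G$ is symmetric, $\beta_{-h}=-\beta_h$.

The function $\beta_h(u)/u$ and its derivative in $h$ are bounded and decay faster than any power of $u$. Indeed, condition on all but $\xi_1,\dots,\xi_k$. Each expectation becomes a combination of products of $k$ integrals $E\{\xi_j^l\exp(\ii u\lambda_j(\xi_j+h_j)^2)\}=O(|u|^{-1/2})$, with coefficients of a degree in $u$ that does not depend on $k$. Thus $B_h(t)=-(2\pi)^{-1}\int e^{-\ii ut}\beta_h(u)(\ii u)^{-1}\dd u$ has the stated regularity.

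If $v_t$ lies in the range of $\Pi$ and is smooth in $t$, Gaussian integration by parts gives
\begin{align}
E\int\{h(y)+\partial_{g(y)}\}v_{\|z\|^2}(y)\big|_{z=G+a}\dd P(y)
&=\sum_jE\{(\xi_j+h_j)P(v_{S(h)}\phi_j)\}\nonumber\\
&=\int\sum_jk_{h,j}(t)h_jP(v_t\phi_j)\,\dd t.\label{ibp}
\end{align}
The last step uses $E\{(\xi_j+h_j)e^{\ii uS(h)}\}=h_j(1-2\ii u\lambda_j)^{-1}Ee^{\ii uS(h)}$. Taking $v_t=e^{\ii ut}v$ yields the stated dependence of $B_h$ on $v_1$.

{\em High frequencies.} Fix a small $\eta$ and $0<\delta<\eta/8$. We claim that $Ee^{\ii uR_n}$ is negligible, uniformly for $n^\delta\le|u|\le n^{1-\eta}$. Put $m=\lfloor n^{1+\delta/2}/|u|\rfloor$ and $\tau=um/n$, so that $n^\eta\le m=o(n)$ and $|\tau|\sim n^{\delta/2}$. Let $A=\{1,\dots,m\}$ and $A'=\{m+1,\dots,2m\}$, and let $V'$ collect the terms of $V_n$ having indices in both blocks. By~(\ref{burk}), every $L_k$ norm of $u\eps V'$ is $O(|\tau|\eps)=O(n^{-1/4})$.

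Replace $\exp(\ii u\eps V')$ by its Taylor polynomial of degree $k-1$, at a cost $O(n^{-k/4})$. This polynomial is a sum of at most $n^{Lk}$ monomials with bounded $L_1$ norms, each involving at most $3k$ observations. As $k$ is arbitrary, it suffices to show that each monomial makes a negligible contribution. Condition on its observations, remove them from the blocks, and condition also on all observations outside the blocks. The remaining phase is
$$
2u\eps^2\Big\langle\sum_Ag(X_i),\sum_{A'}g(X_i)\Big\rangle+\text{a function of block }A+\text{a function of block }A'.
$$
Two applications of the Cauchy--Schwarz inequality bound the fourth power of the modulus of its conditional characteristic function by $E\exp(2\ii\tau\langle Y,Y'\rangle)$. Here $Y=m^{-1/2}\sum_A\{g(X_i)-g(X_i')\}$ for independent copies $X_i'$, and $Y'$ is the analogous sum over $A'$.

For nonrandom $z$ with $\|z\|\le n^\delta$, each summand of $\langle z,Y\rangle$ is at most 1 in absolute value outside a negligible event. The average covariance of the $g(X_i)$ over a block is within $\Op(m^{-1/2})=o(n^{-2\delta})$ of $\Sigma$. From $1-\cos x\ge x^2/3$ on $[-1,1]$, we get
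$$
0\le Ee^{\ii\langle z,Y\rangle}\le L\exp(-\langle\Sigma z,z\rangle/2),
$$
and likewise for $Y'$. Apply this first with $z=2\tau Y'$, and then with $z=2\tau G$ for an independent $G$. Up to negligible terms,
$$
Ee^{2\ii\tau\langle Y,Y'\rangle}\le LEe^{-2\tau^2\langle\Sigma Y',Y'\rangle}=LEe^{2\ii\tau\langle G,Y'\rangle}\le L^2\prod_j(1+4\tau^2\lambda_j^2)^{-1/2}.
$$
The product is negligible because infinitely many $\lambda_j$ are positive. This proves the claim.

{\em Inversion.} Add to $R_n$ an independent variable $n^{-1+\eta}\zeta$, where $\zeta$ has all moments and a characteristic function supported in $[-1,1]$. By~(\ref{low}) and the claim, the c.d.f.\ of the sum is within $O(n^{-1+L\delta}+n^{-1+\eta})$ of the Lipschitz function $K_h+\eps B_h$. Since $\zeta\prec1$ and c.d.f.s are monotone, the added variable can be removed at a cost $O(n^{-1+2\eta})$. As $\eta$ and $\delta$ are arbitrarily small, (i) follows.

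For (ii), use the summands $\eps Z_ib_i$, with $h=0$ and $V_n=0$, and replace each $Z_i$ by a standard normal variable. The operator $\mathcal D$ becomes $(6n)^{-1}EZ_1^3\sum_i\partial_{b_i}^3$, and its Gaussian expectation vanishes by symmetry. The high-frequency argument used only independence and the assumed bounds, now with $\Sigma_n$ in place of $\Sigma$.
\end{proof}

For a covariance kernel $C'$ and a probability measure $\mu$, let $K(\cdot\,;C',\mu)$ be the c.d.f.\ of the squared $L_2(\mu)$ norm of a centered Gaussian process with kernel $C'$. Define
$$
\Lambda_t(\Delta)=k_0(t)\int\Delta(x,x)\dd P+\sum_j\{k_{0,j}(t)-k_0(t)\}\iint\Delta(x,x')e_j(x)e_j(x')\dd P\,\dd P
$$
and $\kappa_t^*=\sum_jk_{0,j}(t)\lambda_je_j^2$. The difference $k_{0,j}-k_0$ and its derivatives are $O(\lambda_j)$. So $\Lambda_t$ and its $t$-derivatives are bounded functionals for the supremum norm. Moreover, $\Lambda_t\{g(y)\otimes g(y)\}=\sum_jk_{0,j}(t)\lambda_j\phi_j(y)^2$.

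\begin{lem}
\label{pert}
Let $\mu$ be $P$, $P_{\theta_n}$ or $\Pn$. Suppose that $\Delta=C'-C$ equals $\eps\Gn z_{x,x'}+\Op(n^{-1})$ uniformly in $(x,x')$, where the functions $z_{x,x'}$ are nonrandom, $|z_{x,x'}|\le LM^2$ and $\sup|\Gn z_{x,x'}|\prec1$. Then
$$
\sup_t|K(t;C',\mu)-K_0(t)+\Lambda_t(\Delta)+(\mu-P)\kappa_t^*|\prec n^{-1}.
$$
\end{lem}

\begin{proof}
For a covariance operator $\Omega$, the characteristic function of $\|N(0,\Omega)\|^2$ is $\varphi_\Omega(u)=\det(1-2\ii u\Omega)^{-1/2}$. The resolvent $R=(1-2\ii u\Omega)^{-1}$ has norm at most 1 and equals $1+2\ii u\Omega R$. For a perturbation $D$ with $\Omega+D\geq 0$, write $|D|_*=\|D\|_{\mathrm{HS}}+|\tr D|$. Then $|\tr(RD)|\le L(1+|u|)|D|_*$ and $|\tr(RDRD)|\le|D|_*^2$. Suppose that $\tr\Omega$ is bounded, the 30th eigenvalue of $\Omega$ is bounded below, and $|D|_*$ is small. Differentiating twice along the segment from $\Omega$ to $\Omega+D$ gives
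\begin{equation}
\label{det}
|\varphi_{\Omega+D}(u)-\varphi_\Omega(u)-\ii u\varphi_\Omega(u)\tr(RD)|\le Lu^2(1+|u|)^{-10}|D|_*^2.
\end{equation}

First change the measure. The kernel $C$ on $L_2(\mu)$ has the same nonzero eigenvalues as $\Omega_\mu=\int g_x\otimes g_x\,\dd\mu(x)$ on $L_2(P)$. The $g_x$ have norm at most 1, so $|\Omega_\mu-\Omega_P|_*\prec\eps$. Also, $\varphi_\Sigma(u)/(1-2\ii u\lambda_j)$ is the Fourier transform of $k_{0,j}$. Inverting~(\ref{det}) gives $K(t;C,\mu)=K_0(t)-(\mu-P)\kappa_t^*+\Op(\eps^2)$.

Then change the kernel, in $L_2(\mu)$. Here $|\Delta|_*\le2\sup|\Delta|\prec\eps$, and
$$
\tr(R\Delta)=\int\Delta(x,x)\dd\mu+2\ii u\iint\langle(1-2\ii u\Omega_\mu)^{-1}g_x,g_{x'}\rangle\Delta(x,x')\dd\mu\,\dd\mu.
$$
By the resolvent identity and~(\ref{det}), replacing $\Omega_\mu$ by $\Omega_P$ in the linear term costs $\Op(\eps^2)$. So does replacing the integrating measure $\mu$ by $P$. For $P_{\theta_n}$, this follows from a total variation bound. For $\Pn$, the difference consists, up to $\Op(\eps^2)$, of $\eps^2$ times multiple integrals against $\Gn$, to which~(\ref{burk}) applies. These bounds grow at most quadratically in $u$, so they can be integrated against the characteristic function. Inversion gives $-\Lambda_t(\Delta)$, uniformly in $t$.
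\end{proof}

\begin{lem}
\label{boot}
Let $K^\PB$ and $K^\MP$ be the conditional c.d.f.s of the replicates of $S_n$ or $S_n^*$. There is a function $t\mapsto b_t\in\Rset^p$, bounded together with each of its derivatives, such that, uniformly in $t$ under $P_{n,h}$,
\begin{align*}
K^\PB(t)&=K_0(t)-\eps\Gn(b_t^\top\dot\ell)+\Op(n^{-1}),\\
K^\MP(t)&=K^\PB(t)-\eps\Gn\Pi\kappa_t+\Op(n^{-1}).
\end{align*}
If the multiplier replicates are computed with $\theta$ in place of $\theta_n$, their conditional c.d.f.\ is $K_0(t)-\eps\Gn\kappa_t+\Op(n^{-1})$.
\end{lem}

\begin{proof}
Since $B_0=0$, Lemmas~\ref{stat} and~\ref{edge}(i), applied at $\theta_n$, show that
\begin{equation}
\label{PBacc}
\sup_t|K^\PB(t)-K(t;C_{\theta_n},P_{\theta_n})|=O(n^{-1+\eta})\quad\text{uniformly for }\theta_n\in\KK.
\end{equation}
The kernel $C_\theta$ has two bounded derivatives in $\theta$, and $\theta_n-\theta=\eps I^{-1}\Gn\dot\ell+\Op(\eps^2)$. Lemma~\ref{pert} gives the first expansion.

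Write $\Fb_n''(x)=\eps\sum_iZ_i\hat g_x(X_i)$ and $\hat C(x,x')=\Pn(\hat g_x\hat g_{x'})$, and let $g^{\theta_n}_x$ be $g_x$ computed at $\theta_n$. For either choice of $\hat I$, the difference $\hat g_x-g_x^{\theta_n}$ is a combination of $1$ and $\dot\ell_{\theta_n}$ with coefficients $\Op(\eps)$. It is therefore orthogonal to every $g^{\theta_n}_{x'}$ under $P_{\theta_n}$. Hence, uniformly in $(x,x')$,
$$
\hat C-C_{\theta_n}=(\Pn-P_{\theta_n})(g_x^{\theta_n}g_{x'}^{\theta_n})+\Op(\eps^2)=\eps\Gn\Pi(g_xg_{x'})+\Op(\eps^2).
$$
Let $\mu=P_{\theta_n}$ for $S_n$ and $\mu=\Pn$ for $S_n^*$. The analog of $\hat C$ that averages over the first $m$ observations is uniformly within $\Op(m^{-1/2})$ of $C$. So Lemma~\ref{edge}(ii) applies conditionally to the vectors $\hat g(X_i)\in L_2(\mu)$, and gives $K^\MP=K(\cdot\,;\hat C,\mu)+\Op(n^{-1})$. By Lemma~\ref{pert} and~(\ref{PBacc}),
$$
K^\PB(t)-K^\MP(t)=\Lambda_t(\hat C-C_{\theta_n})+(\mu-P_{\theta_n})\kappa_t^*+\Op(n^{-1}).
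$$
As $(\Pn-P_{\theta_n})\kappa_t^*=\eps\Gn\Pi\kappa_t^*+\Op(\eps^2)$, the second expansion follows. With $\theta$ in place of $\theta_n$, the same argument applies with $\hat C-C=\eps\Gn(g_xg_{x'})+\Op(\eps^2)$ and $\mu=P$ or $\Pn$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{dom}]
Write the statistic, or its square root in the case of $S_n$, as a seminorm $\|\Fb_n\|_{\theta_n}$. This seminorm is dominated by the supremum norm. It suffices to consider a sequence of regular data sets along which $\theta_n\to\theta$ and $\|\Fb_n\|_{\theta_n}\to s\in[0,\infty]$.

Under sampling from $P_{\theta_n}$, the estimated empirical process converges weakly to $G$. This follows from the first expansion in the proof of Lemma~\ref{stat} and the uniform central limit theorem for VC classes. The law of $\|G\|_\theta$ is continuous, so $p^\PB\to\Pr(\|G\|_\theta>s)$. If $s=\infty$, the first assertion is trivial.

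Let $s<\infty$. Then $F_n\to F$ at every point of $\XX$. For $S_n$, this follows from convergence in $L_2(P)$, monotonicity and the positivity of $f$. Thus $\Pn\to P$ weakly. By a diagonal argument, choose compact rectangles $\XX_n\uparrow\XX$ so slowly that $\sup_{\XX_n}|\dot\ell_{\theta_n}|=o(\sqrt n)$ and that the following holds. The $\Pn$-integrals over $\XX_n$ of products of two functions among $1$, $\1(\cdot\le x)$ and the components of $\dot\ell_{\theta_n}$ converge, uniformly in the indicators, to the corresponding $P$-integrals over $\XX$.

Split $\eps\sum_iZ_i\delta_{X_i}=W_n+W_n'$ according to whether $X_i\in\XX_n$ or not. The two parts are independent, since the data are fixed. By Theorem~2.11.1 of \citet{vanWel96}, $W_n$, indexed by the above functions, converges weakly to $W$. The part $W_n'$ has $o(n)$ terms, so its supremum over the indicators tends to zero in probability, by the maximal inequality for VC classes. For both choices of $\hat I$ we have $\hat I\ge I-o(1)$, so we may assume that $\hat I^{-1}\to J$. Using $\Pn\dot\ell_{\theta_n}=0$, we obtain
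\begin{equation}
\label{split}
\Fb_n''=G_n-\dot F_{\theta_n}^\top\hat I^{-1}W_n'\dot\ell_{\theta_n}+o_P(1),\qquad
G_n\leadsto G'=G+\dot F^\top(I^{-1}-J)W\dot\ell,
\end{equation}
where $G_n$ is a function of $W_n$.

The middle term need not be tight, but it is independent of $G_n$. Let $\psi$ be bounded, increasing and Lipschitz. The maps $z\mapsto\psi(\|z+z'\|_{\theta_n})$ are bounded and Lipschitz uniformly in $z'$ and $n$. Therefore
$$
E\psi(\|\Fb_n''\|_{\theta_n})\ge\inf_{z'}E\psi(\|G'+z'\|_{\theta_n})-o(1)\ge E\psi(\|G\|_{\theta_n})-o(1).
$$
The second step uses the independence of $G$ and $G'-G$, together with the inequality of \citet{And55}: translating a centered Gaussian element cannot increase the probability of a symmetric convex set. It follows that $\liminf p^\MP\ge\Pr(\|G\|_\theta>s)=\lim p^\PB$.

Now let the score be bounded. If $s<\infty$, then $J=I^{-1}$ and $W_n'\dot\ell_{\theta_n}=o_P(1)$, so $\Fb_n''\leadsto G$. If $s=\infty$ and $\hat I^{-1}$ is bounded, the replicates are bounded in probability, so $p^\MP\to0$. In both cases $p^\MP-p^\PB\to0$.
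\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{strict}]
(i) Using an almost sure representation, condition on the $Y_i$ and treat the assumed convergences as deterministic. There are $o(\sqrt n)$ such points, and the other observations are i.i.d.\ from $P$. By the condition on $\ddot\ell$, an expansion of the likelihood equation gives $\sqrt n(\theta_n-\theta)\leadsto I^{-1}(W\dot\ell+\sum_iv_i)$, jointly with the empirical process. The same condition gives $\sum_i|\dot\ell_{\theta_n}(Y_i)-\dot\ell(Y_i)|=o_P(\sqrt n)$. Hence
$$
S_n\leadsto S=\Big\|G-\dot F^\top I^{-1}\sum_iv_i\Big\|^2,
$$
and $\hat I^{-1}$ tends to $J=I^{-1}$ or $J=(I+\sum_iv_iv_i^\top)^{-1}$, according to the choice of $\hat I$.

As in~(\ref{split}), $K^\MP$ converges uniformly in probability to the continuous c.d.f.\ $\tilde K$ of $\|G+\dot F^\top\zeta\|^2$, where
$$
\zeta=(I^{-1}-J)W\dot\ell-J\sum_iZ_iv_i
$$
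is independent of $G$. If all the $v_i$ vanish, then $\tilde K=K_0$. Otherwise $\Pr(\zeta\ne0)>0$. For nonzero $z\in H$, the variable $\|G+z\|^2$ is a nonnegative constant plus a weighted sum of noncentral chi-square variables, and either the constant or some noncentrality is positive. So $\tilde K<K_0$ on $(0,\infty)$. The conditional difference of powers tends to
\begin{equation}
\label{loss}
E\big[r\{1-K_0(S)\}-r\{1-\tilde K(S)\}\big],
\end{equation}
which is then positive, because $r$ is strictly decreasing and $S>0$ almost surely. Averaging over $(v_i)$ proves (i).

(ii) In an exponential family, the span of $1$ and $\dot\ell_{\theta'}$ does not depend on $\theta'$, and $\theta_n$ is a smooth function of $\Pn\dot\ell$. Hence $E\min(1,|\theta_n-\theta|)=O(\eps)$. Let $C'$ be $n^{-1}$ times the kernel of residual sums of products obtained by regressing the indicators on this span, using the uncontaminated observations only. By the least squares property, $\hat C-C'$ is positive semidefinite. Also, $\sup|C'-C|\prec\eps$.

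The multipliers being normal, Anderson's inequality gives $K^\MP\le K(\cdot\,;C',P_{\theta_n})$. By~(\ref{det}) and~(\ref{PBacc}), $p^\MP\ge p^\PB-\Op(\eps)-L|\theta_n-\theta|$. Therefore
\begin{equation}
\label{gain}
E\{r(p^\MP)-r(p^\PB)\}^+=O(n^{-1/2+\eta}).
\end{equation}

Let $q_n=\sqrt n\,Q(\sqrt n\le|\dot\ell|\le2\sqrt n)$, which tends to zero. Let $E_n$ be the event that exactly one observation from $Q$ has its score in this range, so that $\Pr(E_n)=q_n\{1+o(1)\}$. Condition on $E_n$ and on that observation, and pass to a subsequence along which its score divided by $\sqrt n$ tends to some $v_1$, with $1\le|v_1|\le2$.

The other observations from $Q$ number about $\sqrt n$. By the law of large numbers, they add a deterministic drift to the limit of $\Fb_n$. Since $Q|\dot\ell|<\infty$, the sum of their squared scores is $o_P(n)$, so they do not affect the limit of the replicates. As in (i), the conditional difference of powers tends to a positive quantity of the form~(\ref{loss}). This holds along every such subsequence, so the difference given $E_n$ is eventually bounded below by a positive constant. Using~(\ref{gain}) on the complement of $E_n$ completes the proof.
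\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{gap}(i) and (ii)]
By Lemma~\ref{boot}, each bootstrap c.d.f.\ equals $K_0(t)-\eps\Gn\chi_t+\Op(n^{-1})$, where $\chi_t=b_t^\top\dot\ell$ for PB and $\chi_t=b_t^\top\dot\ell+\Pi\kappa_t$ for MP. The process $\Gn\chi_t$ and its $t$-derivative are $\Op(1)$ uniformly in $t$, by the bounds on $\Lambda_t$ and $\tr(RD)$ above. We write $S_n$ for either statistic.

Let $N=\infty$. Since $k_0(c)>0$, the test rejects when
$$
S_n-\eps\Gn\chi_c/k_0(c)\ge c+\Op(n^{-1}).
$$
By Lemma~\ref{stat}, the left side has the form~(\ref{Rn}) up to $\Op(n^{-1})$. By Lemma~\ref{edge}(i), the power is $1-K_h(c)-\eps B_h(c)+O(n^{-1+\eta})$, with $B_0=0$. Passing from PB to MP adds $-\Pi\kappa_c/k_0(c)$ to $v_1$, and so adds $\gamma(h)$ to $B_h(c)$. This proves (i).

Let $N<\infty$, and put $\varrho=r\circ(1-K_0)$, whose derivatives are bounded. With $t=\|\Gn g\|^2$, the conditional rejection probability is
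$$
\varrho(t)+\eps\varrho'(t)V_n+\eps r'\{1-K_0(t)\}\Gn\chi_t+\Op(n^{-1}).
$$
The derivations of~(\ref{low1}) and~(\ref{low2}) apply to these three smooth terms; for the last one, recall that $P\chi_t=0$ for every $t$. They show that the power is $E\varrho\{S(h)\}$, plus $\eps$ times an odd Lipschitz function of $h$, plus $O(n^{-1+\eta})$. We have $E\varrho\{S(0)\}=\int_0^1r=\alpha$. The two tests differ only through the last term, and~(\ref{ibp}) with $v_t=r'\{1-K_0(t)\}\Pi\kappa_t$ gives (i).

For (ii), put $s=\delta\sqrt n$. For $1/\delta\le n\le4/\delta^2$, each power is $\pi(s)+\eps A(s)+O(n^{-1+\eta})$, with $A$ Lipschitz and $A^\PB(1)-A^\MP(1)=\gamma(h)$. The function $\pi$ is smooth, and $\pi'>0$ on $(0,\infty)$ because
$$
-\frac{\partial}{\partial s}K_{sh}(t)=2s\sum_j\lambda_jh_j^2\,k_{sh,j}(t).
$$
So the power first reaches $\pi(1)$ at $s=1-\delta A(1)/\pi'(1)+O(\delta^{2-\eta})$. Substituting in $n=s^2/\delta^2$ proves (ii). Part (iii) is proved in Appendix~\ref{nondeg}.
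\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{remedy}]
(i) Condition on the data, take $\theta=\theta_n$, and let $t$ be the observed statistic. By~(\ref{PBacc}), $p^\PB=1-K_0(t)+O(n^{-1+\eta})$. By the last assertion of Lemma~\ref{boot}, the modified $p$-value is $1-K_0(t)+\eps\tilde{\mathbb G}_n\kappa_t+\Op(n^{-1})$, where $\tilde{\mathbb G}_n$ is the empirical process of the $\tilde X_i$. The variable $\tilde{\mathbb G}_n\kappa_t$ has mean zero and bounded variance, uniformly in $t$ and $\theta\in\KK$. A second-order expansion of $r$ proves (i), and hence (ii) for finite $N$.

(ii) Let $N=\infty$. The modified critical value is that of PB plus $\eps Y+\Op(n^{-1})$. Given the data, $Y$ is a centered and normalized i.i.d.\ sum, with standard deviation $\sigma(\theta_n)$, where $\sigma(\theta)$ is that of $\kappa_c/k_0(c)$ under $P_\theta$.

The function $\sigma$ is locally Lipschitz. Indeed, $g_x(y)\{f_\theta(x)f_\theta(y)\}^{1/2}$ is locally Lipschitz in $\theta$ as an element of $L_2(\dd x\,\dd y)$. By the resolvent formulas in the proof of Lemma~\ref{pert}, so are $c$, $k_0(c)$ and $\kappa_c\sqrt{f_\theta}\in L_2(\dd y)$.

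By \citet{Sak85}, a sum of independent centered variables $\zeta_i$ can be coupled with a centered normal variable of the same variance so that the $k$th absolute moment of the difference is at most $L_k\sum_iE|\zeta_i|^k$, for $k>2$. The quantile coupling achieves this for all $k$ at once. Applied conditionally on the data, it gives $Y=\sigma(\theta)\xi+\Op(\eps)$, with $\xi$ standard normal and independent of the data. The power is therefore
$$
1-E\,(K_h+\eps B_h)\{c+\eps\sigma(\theta)\xi\}+O(n^{-1+\eta}),
$$
with the same $B_h$ as for PB. As $E\xi=0$, this is $\pi_n^\PB+O(n^{-1+\eta})$. The statement on sample sizes follows as in Proposition~\ref{gap}(ii).
\end{proof}

\section{Nondegeneracy for unbounded scores and for the multivariate $t$}
\label{nondeg}

We prove Proposition~\ref{gap}(iii). If $\Pi\kappa_c=0$, clearly $\gamma\equiv0$. Otherwise $P(\kappa_c\phi_j)\ne0$ for some $j$. For $h=s\phi_j$,
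$$
\gamma(h)=s\,k_{h,j}(c)\,P(\kappa_c\phi_j)/k_0(c).
$$
Choose $|s|$ to obtain the desired limiting power, and the sign of $s$ to make $\gamma(h)$ positive. Both quantities are continuous in $h\in L_2(P)$. We may thus approximate $\phi_j$ by a bounded centered function and adjust $s$.

It remains to show that $\kappa_c$ is not an affine function of $\dot\ell$ in the cases listed. The numbers $w_j=k_{0,j}(c)/k_0(c)$ are positive and satisfy $|w_j-1|\le L\lambda_j$. Let $A$ be the operator on $H$ that multiplies $e_j$ by $w_j$ and is the identity on the orthogonal complement of the $e_j$. Then $A$ is bounded below, and $A=1+\Sigma B$ with $B$ bounded. We have the continuous version
\begin{equation}
\label{kap}
\kappa_c(y)/k_0(c)=\langle Ag(y),g(y)\rangle+\big[C(y,y)+\langle BC(\cdot,y),C(\cdot,y)\rangle\big],
\end{equation}
where the bracket is nonnegative and is present only for $S_n^*$.

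The components of $\dot F$ being linearly independent, (\ref{kap}) is at least $b|\dot\ell(y)|^2-L$ for some $b>0$. This rules out an affine function of $\dot\ell$ when the score is unbounded.

For the $t$ family, write $g(y)=\1_y-z(y)$, where $\1_y=\1(y\le\cdot)$ and $z(y)=F+\dot F^\top I^{-1}\dot\ell(y)$. Let $y=(s,\dots,s)$ with $s\to\infty$, and put $\bar F(y)=\|\1_y\|^2$. Uniformly over $x\ge y$, we have $F(x)\to1$, $\dot F(x)\to0$ and $\sup_{\|v\|\le1}|\Sigma v(x)|\to0$. Since the score is bounded,
$$
\langle A\1_y,\1_y\rangle-2\langle\1_y,Az(y)\rangle=-\bar F(y)\{1+o(1)\}.
$$
Also, $\dot F(y)$ and $\sup_x|C(x,y)|$ are $O\{1-F(y)\}$, so the bracket in~(\ref{kap}) equals $\{1-F(y)\}\{1+o(1)\}$. Now $\bar F(y)$ and $1-F(y)$ are of exact order $s^{-\nu}$, and so is their difference if $d\ge2$. In the cases listed, therefore,
$$
\big|\kappa_c(y)/k_0(c)-\langle Az(y),z(y)\rangle\big|\asymp s^{-\nu}.
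$$
The components of $\dot\ell(y)$ are rational functions of $s$ with a common quadratic denominator. If $\kappa_c$ were affine in $\dot\ell$, the difference in the last display would be a rational function of $s$ with a denominator of degree four. Such a function can be of exact order $s^{-\nu}$ only if $\nu\in\{1,2,3,4\}$. \qed

\end{document}
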